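\documentclass[11pt,reqno]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}

\begin{document}

\title{\bf On the detection of perturbed Gaussian fields\\ from their excursion sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how much is lost, for detecting an independent additive perturbation $X$ of a Gaussian field $g$, when only pixelated excursion sets are recorded. The covariance of $g$ is assumed absolutely summable over the pixels. The perturbation is assumed bounded and resolved by the pixel grid, and its law is otherwise arbitrary. We prove a reverse data processing inequality: in Hellinger distance and in relative entropy, the excursion sets of $g+X$ at any two levels are at least as far from those of $g$ as the whole field $g+\epsilon X$ is from $g$. The factor $\epsilon>0$ depends only on the levels and on the constants in the assumptions, not on the law of $X$ or the size of the window. One level is enough for non-negative perturbations, such as point sources, but not for signed ones. Under these assumptions, Bayesian and minimax detection thresholds are therefore the same for excursion sets as for the field, up to a constant factor in amplitude.
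\end{abstract}

\section{Introduction}

In cosmology, medical imaging and materials science, a random field is often reduced to a black-and-white picture, its excursion set above some level. Inference then rests on the geometry of this picture (see \emph{e.g.} \citet{AT07}, \citet{BDDE} and \citet{ADD}). \citet{DER} ask what the picture reveals about an independent perturbation of a Gaussian field $g$. When the perturbation is a random constant, they expand the mean Lipschitz--Killing curvatures, prove limit theorems for the excursion area and deduce an estimator. They name the detection of point sources in the Cosmic Microwave Background as a motivation, and they leave open the asymptotic study of perturbations that vary in space.

Such perturbations can escape global functionals. If only $o(\sqrt n)$ out of $n$ pixels are affected, the excursion area moves by less than the usual size of its fluctuations, although the perturbation may be easy to detect. This leads to the question behind that programme: \emph{can every perturbation that is detectable from the field also be detected from its excursion sets?} Some loss of amplitude must be allowed. For a weak known signal in white noise, keeping only the signs already multiplies the signal-to-noise ratio by $2/\pi$ (see \citet{VVM}, and \citet{Xiao} for a recent study of one-bit detection in correlated clutter).

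Detection from the field itself has been studied for many particular families of signals, see \citet{IS}, \citet{ACHZ}, \citet{ABDL} and \citet{HJ}. The appropriate test changes from one family to the next. Comparisons between noise models that apply to general laws of the signal are available for independent observations. For two-valued signals, a comparison in relative entropy follows from the tensorization of the \emph{less noisy} order of \citet{KM}, see also \citet{MP}. That order fails for signals with values in an interval, since two different laws can then produce the same thresholded pixel. \citet{Kun} compares the low-degree part of the $\chi^2$ divergence across independent noise models. The pixels of an excursion set, however, are dependent, and their likelihood is a high-dimensional Gaussian orthant probability. We know of no earlier comparison in this setting that is uniform over the law of the perturbation.

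\medskip

{\it Main contributions.} Let $g$ have unit variance, and let the absolute row sums of its covariance matrix on the pixels be at most $\Gamma$. Let $X$ be independent of $g$, bounded by $B$ on the pixels, and resolved by them with constant $b$. The last condition (Definition \ref{defX}) says that pixel values control the Cameron--Martin inner product. Write $E(f)$ for the pixelated excursion sets of $f$ at two distinct levels, or at one level if $X\ge0$. Theorem \ref{main} states that, for every R\'enyi divergence $D_q$ of order $q\ge1/2$,
\[
D_q\big(g+\epsilon X\,\|\,g\big)\;\le\;D_q\big(E(g+X)\,\|\,E(g)\big)\;\le\;D_q\big(g+X\,\|\,g\big),
\qquad \epsilon=\frac{c}{b\sqrt{\Gamma(1+q)}},
\]
where $c>0$ depends only on $B$ and the levels. The inequality on the right is data processing; the one on the left is the result. No stationarity, mixing or sparsity is asked of $X$. As a consequence, Bayes risks, minimax risks and contiguity transfer between the field and its excursion sets at the price of a constant factor in amplitude (Corollary \ref{tests}). The theorem applies to the Bargmann--Fock field simulated in \citet{DER}, on a grid of any mesh, with point sources of bounded total brightness at each pixel and arbitrary random positions. We also show that neither the boundedness nor, for signed perturbations, the second level can be dropped (Proposition \ref{necessary}). We do not determine the best constant $c$, and we make no claim about the cost of computing the tests.

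The central estimate is Theorem \ref{overlap}. It bounds an exponential moment of the overlap between two independent copies of $X$, after a reweighting computed from the law of the excursion sets. Such moments are the standard tool for proving that detection is impossible (\citet{IS}, \citet{ABDL}); here the implication is needed in the other direction. For Gaussian shifts, \citet{Shamov} deduces polynomial moments of the overlap from absolute continuity by means of Wick polynomials, and our proof shares that starting point. Its two further steps are a concentration inequality for polynomials of the picture and a lower bound on the kernel formed by their means, obtained from a cluster expansion.

\medskip

{\it Outline of the paper.} Section \ref{defs} introduces the model, and Section \ref{wick} studies Wick polynomials of the excursion sets. The overlap bound is proved in Section \ref{secoverlap} and the main theorem in Section \ref{secmain}. Two families of perturbations are treated in Section \ref{cases}. Section \ref{inference} gives the consequences for testing and the counterexamples. Appendix \ref{app} contains a cumulant bound that is uniform in the perturbation.

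\section{Excursion images of the perturbed Gaussian model}

\subsection{Definitions and first notions}\label{defs}

\textbf{Notations.} We write $\varphi$ and $\Psi$ for the standard Gaussian density and tail function. For probability measures $P,Q$ and $q>0$, $q\neq1$, the R\'enyi divergence is
\[
D_q(P\|Q)=\frac1{q-1}\log\int(\rmd P)^q(\rmd Q)^{1-q},
\]
and $D_1$ is the relative entropy. One always has $D_1=\lim_{q\uparrow1}D_q$, and applying the same map to both laws cannot increase $D_q$ (see \citet{vEH}). The divergence $D_{1/2}$ is an increasing function of the Hellinger distance. Divergences and total variation distances $d_{TV}$ between random elements are those between their laws.

A kernel is a symmetric measurable function of two variables. For a function $F$ we set $F^{\otimes2}(x,y)=F(x)F(y)$. For two kernels we write
\[
U\succeq V\quad\text{if}\quad U-V=P+N,\ \text{ with $P$ a positive semidefinite kernel and } N\ge0\text{ pointwise}.
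\]
This is the classical sufficient condition for $U-V$ to be copositive.

\begin{Lemma}\label{order}
For bounded functions and kernels, the following hold.
\begin{itemize}
\item[(i)] $(F_1+\dots+F_n)^{\otimes2}\preceq n\sum_jF_j^{\otimes2}$. If $|F|\le G$, then $F^{\otimes2}\preceq G^{\otimes2}$.
\item[(ii)] If $U_j\succeq0$ and $\sum_j\sup|U_j|<\infty$, then $\sum_jU_j\succeq0$.
\item[(iii)] If $U\succeq V$ and $V$ is positive semidefinite, then $\iint e^{U}\rmd\sigma\,\rmd\sigma\ge\iint e^{V}\rmd\sigma\,\rmd\sigma$ for every finite positive measure $\sigma$.
\end{itemize}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{order}]
In (i), the first difference is $\sum_{j<l}(F_j-F_l)^{\otimes2}$ and the second is pointwise non-negative. In (ii), write $U_j=P_j+N_j$. Then $P_j(x,x)\le U_j(x,x)$, so $\sup|P_j|\le\sup|U_j|$ and both parts can be summed. In (iii), $e^U\ge e^V+e^V(e^P-1)$. The last kernel is positive semidefinite by Schur's product theorem, so its integral is non-negative.
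\end{proof}

\begin{Definition}[Gaussian field and pixels]\label{defg}
Let $g$ be a continuous centered Gaussian field on a closed set $T\subset\R^d$, with unit variance, covariance $r$ and Cameron--Martin space $H$. Let $\Lambda\subset T$ be a non-empty finite set, whose points are called pixels, and let $\Gamma\ge1$ satisfy
\[
\max_{i\in\Lambda}\sum_{j\in\Lambda}|r(i,j)|\le\Gamma .
\]
We write $\langle x,y\rangle_\Lambda=\sum_{i\in\Lambda}x_iy_i$, where $x_i=x(i)$.
\end{Definition}

If $|r(s,t)|=O(\|s-t\|^{-\alpha})$ with $\alpha>d$, as in \citet{DER}, then one value of $\Gamma$ serves for all finite subsets of a grid $\delta\mathbb Z^d$.

\begin{Definition}[Resolved perturbation]\label{defX}
A Borel set $\mathcal X\subset H$ is $b$-resolved, for $b>0$, if
\[
b^2\langle x,y\rangle_\Lambda\succeq\langle x,y\rangle_H\quad\text{as kernels on }\mathcal X .
\]
A $b$-resolved perturbation is a random element $X$ of such a set, independent of $g$.
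\end{Definition}

For a linear space $\mathcal X$, this is the sampling inequality $\|x\|_H^2\le b^2\sum_ix_i^2$. Examples are given in Section \ref{cases}.

\begin{Definition}[Excursion image]\label{defE}
Fix $B>0$. We work in one of two settings:
\begin{itemize}
\item[(S)] signed perturbations: $\ell=2$ levels $u_1<u_2$, and $I=[-B,B]$;
\item[(P)] non-negative perturbations: $\ell=1$ level $u_1$, and $I=[0,B]$.
\end{itemize}
The excursion image of a function $f$ is $E(f)=(\mathbf 1\{f(i)\ge u_a\})_{i\in\Lambda,\,a\le\ell}$. For $x\in\R^\Lambda$, we denote by $P_x$ the law of $\omega=E(g+x)$, and by $\E_x$ the expectation when the perturbation is $x$. For a finite measure $\sigma$ we set $P_\sigma=\int P_x\,\sigma(\rmd x)$.
\end{Definition}

\subsection{Wick polynomials of the excursion image}\label{wick}

Call $\Lambda'\subset\Lambda$ \emph{sparse} if $\sum_{j\in\Lambda'\setminus\{i\}}|r(i,j)|\le1/2$ for all $i\in\Lambda'$. In this section we fix a sparse set. On it we may write
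\[
g=h+Z/\sqrt2,
\]
where $Z$ is a standard Gaussian vector and $h$ is an independent centered Gaussian vector. Indeed, the required covariance matrix of $h$ is diagonally dominant. Its absolute row sums, and hence its operator norm, are at most $1$.

Let $\mathcal I=\Lambda'\times\{1,\dots,\ell\}$. For $\alpha=(i,a)\in\mathcal I$ put
\begin{equation}\label{Yp}
Y_\alpha=\omega_\alpha+Z'_\alpha,\qquad p_\alpha=\E_x[Y_\alpha\,|\,h]=\Psi\big(\sqrt2\,(u_a-h_i-x_i)\big),
\end{equation}
where $Z'$ is a further independent standard Gaussian vector. Given $h$, the vectors $Y_i=(Y_{i,a})_{a\le\ell}$ are independent.

For a list $D$ of elements of $\mathcal I$, let $\kappa_x(D)$ be the joint cumulant of $(p_\alpha)_{\alpha\in D}$ under $\E_x$. It depends only on the coordinates of $x$ at the pixels of $D$. Functions of $x\in\R^{\Lambda'}$ are measured in the norm
\[
\|F\|=\sum_{|\beta|\le2}\frac1{\beta!}\sup|\partial^\beta F|,
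\]
which is submultiplicative by the Leibniz rule. Lemma \ref{cumulants} in the Appendix provides an absolute constant $K\ge1$ such that
\begin{equation}\label{cum}
\sum_{\alpha_2,\dots,\alpha_k\in\mathcal I}\|\kappa_\cdot(\alpha_1,\dots,\alpha_k)\|\le K^k(k-1)!,\qquad k\ge1,\ \alpha_1\in\mathcal I .
\end{equation}

Call $A\subset\mathcal I$ \emph{admissible} if its elements lie at distinct pixels, and write $\partial_A=\prod_{\alpha\in A}\partial_\alpha$. Let $\mathcal K_x(\xi)=\log\E_xe^{\langle\xi,p\rangle}$. For admissible $A$, the Wick (or Appell) polynomial is
\[
W_A(y)=\partial_A\big|_{\xi=0}\exp\big(\langle\xi,y\rangle-\mathcal K_0(\xi)\big),\qquad y\in\R^{\mathcal I},
\]
where the derivatives act on $\xi$ (see \citet{GS}). It involves only the variables $y_\alpha$, $\alpha\in A$, and is affine in each of them. Moreover $\partial_DW_A=W_{A\setminus D}$ for $D\subset A$. By conditional independence, $\E_x[W_A(Y)\,|\,h]=W_A(p)$. Differentiating $\exp(\mathcal K_x-\mathcal K_0)$ therefore gives
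\begin{equation}\label{mean}
M_A(x):=\E_xW_A(Y)=\sum_{\mathcal P\vdash A}\ \prod_{D\in\mathcal P}\Delta_D(x),\qquad\Delta_D(x):=\kappa_x(D)-\kappa_0(D),
\end{equation}
where $\mathcal P\vdash A$ means that $\mathcal P$ is a partition of $A$. In particular $M_\emptyset=1$, and $M_A(0)=0$ for $A\neq\emptyset$. From now on, sums over $A$ run over admissible sets.

\begin{Lemma}[Second moments without perturbation]\label{null}
Let $F=\sum_{|A|=k}c_AW_A$ and $S_F=\sum_{D\subset\mathcal I}(\partial_DF)^2$. Then
\[
\E_0S_F(Y)\le(128K^2)^k\sum_Ac_A^2 .
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{null}]
Put $G(A,A')=\E_0[W_A(p)W_{A'}(p)]$. The generating function of these numbers is $\exp(\mathcal K_0(\xi+\xi')-\mathcal K_0(\xi)-\mathcal K_0(\xi'))$. Hence $G(A,A')$ is the sum of the products $\prod\kappa_0(D\sqcup D')$ over the partitions of the disjoint union $A\sqcup A'$ whose blocks $D\sqcup D'$ all meet both $A$ and $A'$. Let $t=1/(4K)$ and
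\[
v(D)=\sum_{D'\ne\emptyset}t^{|D|+|D'|}\,|\kappa_0(D\sqcup D')| .
\]
By \eqref{cum}, for every $\alpha$,
\[
\sum_{D\ni\alpha}v(D)\le\sum_{n\ge2}(tK)^n\sum_{m=1}^{n-1}\frac{(n-1)!}{(m-1)!\,(n-m)!}\le\sum_{n\ge2}(2tK)^n\le1 .
\]
Let $|A|=j$. Ordering $A$ and attaching each block of a partition to its first element, we get
\[
t^{2j}\sum_{|A'|=j}|G(A,A')|\le\sum_{\mathcal P\vdash A}\prod_{D\in\mathcal P}v(D)\le\prod_{\alpha\in A}\Big(1+\sum_{D\ni\alpha}v(D)\Big)\le2^j .
\]
So the symmetric matrix $(G(A,A'))_{|A|=|A'|=j}$ has norm at most $(32K^2)^j$. Since $\partial_DF=\sum_{A\supset D}c_AW_{A\setminus D}$,
\begin{equation}\label{gram}
\E_0(\partial_DF(p))^2\le(32K^2)^k\sum_{A\supset D}c_A^2 .
\end{equation}

Next we expand
\[
\partial_DF(Y)=\sum_{D'\cap D=\emptyset}\partial_{D\cup D'}F(p)\prod_{\alpha\in D'}(Y_\alpha-p_\alpha),
\]
where only admissible $D'$ contribute. Given $h$, terms with different sets of pixels are orthogonal, and the covariance matrix of each $Y_i$ has norm at most $2$. Therefore
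\[
\E_0[S_F(Y)\,|\,h]\le\sum_D\sum_{D'\cap D=\emptyset}2^{|D'|}(\partial_{D\cup D'}F(p))^2=\sum_D3^{|D|}(\partial_DF(p))^2 .
\]
We conclude with \eqref{gram} and $\sum_{D\subset A}3^{|D|}=4^k$.
\end{proof}

We now consider the kernel formed by the means \eqref{mean},
\[
\mathsf K_\tau(x,y)=\sum_A\tau^{|A|}M_A(x)M_A(y).
\]
The next proposition is the only place where the settings (S) and (P) are used.

\begin{Proposition}[Lower bound for the kernel of the means]\label{kernel}
In setting (S) or (P), there are $\lambda,\tau_1>0$, depending only on $B$ and the levels, such that for $0<\tau\le\tau_1$ and every finite positive measure $\sigma$ on $I^{\Lambda'}$,
\[
\iint\mathsf K_\tau\,\rmd\sigma\,\rmd\sigma\ge\iint\exp\Big(\frac{\lambda\tau}2\langle x,y\rangle_{\Lambda'}\Big)\,\sigma(\rmd x)\sigma(\rmd y).
\]
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{kernel}]
By Lemma \ref{order}(iii), it suffices to show that $\mathsf K_\tau>0$ and $\log\mathsf K_\tau\succeq\frac{\lambda\tau}2\langle x,y\rangle_{\Lambda'}$ on $I^{\Lambda'}$.

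\smallskip
\emph{Step 1: polymers.} A polymer is a triple $\gamma=(A,\mathcal P,\mathcal P')$, where $A\neq\emptyset$ is admissible and $\mathcal P,\mathcal P'$ are partitions of $A$ whose blocks, taken together, connect $A$. Set $|\gamma|=|A|$ and
\[
z(\gamma)=\tau^{|\gamma|}\prod_{D\in\mathcal P}\Delta_D(x)\prod_{D\in\mathcal P'}\Delta_D(y),\qquad
\nu(\gamma)=\prod_{D\in\mathcal P}\|\Delta_D\|\prod_{D\in\mathcal P'}\|\Delta_D\| .
\]
Two polymers are compatible if they have no pixel in common. We insert \eqref{mean} in $\mathsf K_\tau$ and split each pair of partitions into connected components. This shows that $\mathsf K_\tau(x,y)$ is the sum of $\prod z(\gamma)$ over all families of pairwise compatible polymers.

Let $t=(5eK)^{-2}$, and write $\gamma\ni i$ if $\gamma$ uses the pixel $i$. We claim that
\begin{equation}\label{count}
\sum_{\gamma\ni i}t^{|\gamma|}\nu(\gamma)\le4 .
\end{equation}
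A \emph{block} will be a non-empty admissible set $D$ carrying one of two colours, with weight $v(D)=t^{|D|/2}\|\Delta_D\|$. By \eqref{cum}, the sum of $\|\Delta_D\|$ over the sets $D\ni\alpha$ of size $k$ is at most $2K^k$. Summing over both colours,
\[
\sum_{D\ni\alpha}v(D)e^{|D|}\le4\sum_{k\ge1}5^{-k}=1 .
\]
Say that a family of blocks has depth at most $n$ from $\alpha$ if each of its members ends a chain of at most $n$ members, in which the first contains $\alpha$ and consecutive ones intersect. The weight of a family is the product of the weights of its members. Let $N_n$ be the maximum over $\alpha$ of the total weight of these families, the empty one included, so that $N_0=1$.

A breadth-first spanning forest splits a family of depth at most $n+1$ into its blocks $D\ni\alpha$ and, for each such $D$ and each $\alpha'\in D$, a family of depth at most $n$ from $\alpha'$. Hence
\[
N_{n+1}\le\max_\alpha\prod_{D\ni\alpha}\big(1+v(D)N_n^{|D|}\big),
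\]
and $N_n\le e$ by induction. A polymer containing $\alpha$, with one colour for each partition, is a non-empty family of this kind, of weight $t^{|\gamma|}\nu(\gamma)$. Since a pixel carries at most two indices $\alpha$, \eqref{count} follows.

\smallskip
\emph{Step 2: the logarithm.} We use the theorem of \citet{KP}, in the form of Proposition 5.3 and Theorem 5.4 of \citet{FV}. It provides symmetric coefficients $\psi_m$, depending only on the compatibility relation and with $\psi_1=1$, that have the following property. Suppose that $|z|\le\bar z$ and that, for every $\gamma$, the sum of $\bar z(\gamma')e^{|\gamma'|}$ over the $\gamma'$ incompatible with $\gamma$ is at most $|\gamma|$. Then the sum over compatible families equals
\[
\exp\Big(\sum_{m\ge1}\sum_{\gamma_1,\dots,\gamma_m}\psi_m(\gamma_1,\dots,\gamma_m)\prod_{j=1}^mz(\gamma_j)\Big),
\]
and, for every $\gamma_1$,
\[
\sum_{m\ge1}m\sum_{\gamma_2,\dots,\gamma_m}|\psi_m(\gamma_1,\dots,\gamma_m)|\prod_{j=2}^m\bar z(\gamma_j)\le e^{|\gamma_1|}.
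\]

Take $\tau_0=t/(4e)$ and $\bar z(\gamma)=\tau_0^{|\gamma|}\nu(\gamma)$. By \eqref{count}, $\sum_{\gamma\ni i}\bar z(\gamma)e^{|\gamma|}\le1$, so the theorem applies for $\tau\le\tau_0$. It also shows that the sum of $|\psi_m|\prod_j\bar z(\gamma_j)$ over all tuples that use a given pixel is at most $1$.

Let $\tau\le\tau_0/2$. A tuple of total size $n=\sum_j|\gamma_j|\ge2$ uses at most $n$ pixels, and $n(\tau/\tau_0)^n\le2(\tau/\tau_0)^2$. Separating the tuples of total size $1$, we obtain
\begin{equation}\label{log}
\log\mathsf K_\tau(x,y)=\tau\sum_{i\in\Lambda'}\sum_{a\le\ell}\phi_a(x_i)\phi_a(y_i)+\sum_jc_jF_j(x)G_j(y),
\end{equation}
where $\phi_a(s)=\Psi(u_a-s)-\Psi(u_a)$. Here $F_j$ and $G_j$ are normalized products of functions $\Delta_D$. They have norm at most $1$, vanish at $0$, and depend only on a set of pixels $\Sigma_j$. The coefficients satisfy
\begin{equation}\label{coeff}
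\sum_{j:\,i\in\Sigma_j}|c_j|\,|\Sigma_j|\le2(\tau/\tau_0)^2,\qquad i\in\Lambda' .
\end{equation}

\smallskip
\emph{Step 3: the remainder.} Put $Q_i(x,y)=x_iy_i+x_i^2y_i^2\succeq0$. Let $F$ be one of the $F_j,G_j$, with set of pixels $\Sigma$. By Taylor's formula,
\[
F(x)=\sum_{i\in\Sigma}a_ix_i+\widetilde F(x),\qquad|a_i|\le1,\quad|\widetilde F(x)|\le\sum_{i\in\Sigma}x_i^2 .
\]
We split $\widetilde F$ into the pieces $\widetilde F(x)\,x_i^2/\sum_{l\in\Sigma}x_l^2$, with $0/0=0$. The $i$th piece is bounded in absolute value by $x_i^2$. Lemma \ref{order}(i) then gives
\[
F^{\otimes2}\preceq2|\Sigma|\sum_{i\in\Sigma}Q_i .
\]
The last sum in \eqref{log} is symmetric in $(x,y)$, because the other terms are. Moreover
\[
c_j\big(F_j(x)G_j(y)+G_j(x)F_j(y)\big)+|c_j|\big(F_j^{\otimes2}+G_j^{\otimes2}\big)=|c_j|(F_j\pm G_j)^{\otimes2},
\]
where $\pm$ is the sign of $c_j$. By Lemma \ref{order}(ii) and \eqref{coeff},
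\begin{equation}\label{rem}
\sum_jc_jF_j(x)G_j(y)\succeq-4(\tau/\tau_0)^2\sum_iQ_i .
\end{equation}

\smallskip
\emph{Step 4: the main term.} We claim that, for some $\lambda>0$ depending only on $B$ and the levels,
\begin{equation}\label{onesite}
\sum_{a\le\ell}\phi_a(s)\phi_a(s')\succeq\lambda\,(ss'+s^2s'^2)\quad\text{on }I .
\end{equation}
In setting (P), $s$ and $s^2$ are non-negative and bounded by a multiple of $\phi_1(s)$, so \eqref{onesite} holds pointwise. In setting (S), consider
\[
\chi(s)=\frac{\phi_2(s)}{\varphi(u_2)}-\frac{\phi_1(s)}{\varphi(u_1)}=\int_0^se^{-v^2/2}\big(e^{u_2v}-e^{u_1v}\big)\,\rmd v .
\]
The integrand is $v$ times a positive continuous function, so $s^2\le C\chi(s)$ on $I$. By Lemma \ref{order}(i),
\[
s^2s'^2\preceq C^2\chi^{\otimes2}\preceq C'\big(\phi_1^{\otimes2}+\phi_2^{\otimes2}\big).
\]
Also $|s-\phi_1(s)/\varphi(u_1)|\le C''s^2$ on $I$. The same lemma gives
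\[
ss'\preceq2\varphi(u_1)^{-2}\phi_1^{\otimes2}+2C''^2s^2s'^2,
\]
and \eqref{onesite} follows.

Finally, let $\tau_1=\min(\tau_0/2,\lambda\tau_0^2/8)$. For $\tau\le\tau_1$, \eqref{log}, \eqref{rem} and \eqref{onesite} yield
\[
\log\mathsf K_\tau\succeq\frac{\lambda\tau}2\sum_iQ_i\succeq\frac{\lambda\tau}2\langle x,y\rangle_{\Lambda'} .\qedhere
\]
\end{proof}

\section{Comparison of the excursion image with the whole field}

\subsection{An exponential moment for the overlap}\label{secoverlap}

The noise $Z'$ was added in \eqref{Yp} in order to obtain Gaussian concentration.

\begin{Lemma}\label{conc}
Let $\Lambda'$ be sparse and $x\in\R^\Lambda$. If $G:\R^{\mathcal I}\to\R$ is $L$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{herbst}
\E_x\exp\big(G(Y)-\E_xG(Y)\big)\le e^{3L^2}.
\end{equation}
Consequently, for $F\neq0$ and $S_F$ as in Lemma \ref{null},
\begin{equation}\label{A2}
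\E_x[S_F(Y)]\;\E_x[1/S_F(Y)]\le e^{24k}.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{conc}]
We recall that, under a probability density $e^{-V}$ with $\nabla^2V\ge\rho\,\mathrm{Id}$ and $\rho>0$, an $L$-Lipschitz function satisfies $\E e^{G-\E G}\le e^{L^2/(2\rho)}$. This is the Bakry--\'Emery criterion combined with Herbst's argument (see Chapter 5 of \citet{BGL}).

Given $h$, the law of $Y_i$ is a mixture of standard Gaussian laws with centers in $\{0,1\}^\ell$. The Hessian of minus its log-density is the identity minus the posterior covariance of the center. This covariance is at most $\frac12\mathrm{Id}$, because the set of centers has diameter at most $\sqrt2$. With $\bar G(h)=\E_x[G(Y)\,|\,h]$, we thus have
\[
\E_x\big[e^{s(G(Y)-\bar G(h))}\,\big|\,h\big]\le e^{s^2L^2},\qquad s>0 .
\]
By data processing, the relative entropy between the conditional laws of $Y$ given $h'$ and given $h$ is at most that between $h'+Z/\sqrt2$ and $h+Z/\sqrt2$, namely $|h-h'|^2$. The variational formula for relative entropy gives
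\[
s\big(\bar G(h')-\bar G(h)\big)\le|h-h'|^2+s^2L^2,\qquad s>0 .
\]
So $\bar G$ is $2L$-Lipschitz. Since the covariance of $h$ has norm at most $1$, $\E e^{\bar G(h)-\E\bar G(h)}\le e^{2L^2}$, and \eqref{herbst} follows.

The function $S_F$ is positive, because some derivative of $F$ of order $k$ is a non-zero constant. As $F$ is affine in each variable and has degree $k$,
\[
\sum_D|\nabla\partial_DF|^2=\sum_D|D|\,(\partial_DF)^2\le kS_F .
\]
By the Cauchy--Schwarz inequality, $|\nabla\log S_F|\le2\sqrt k$. Applying \eqref{herbst} to $\pm\log S_F$ gives \eqref{A2}.
\end{proof}

Inequality \eqref{A2} would be false for $F^2$, which has zeros; this is why we work with the majorant $S_F\ge F^2$. A related stability property of sums of squared derivatives is used by \citet{OST} for polynomial threshold functions.

Let $\pi$ be a probability measure on $I^\Lambda$. We define
\begin{equation}\label{weight}
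R(\omega)=\frac{P_0(\omega)}{P_\pi(\omega)}\,\mathbf 1\{P_\pi(\omega)>0\},\qquad w(x)=\big(\E_x\sqrt{R(\omega)}\big)^2 .
\end{equation}
The weight $w$ is bounded, since there are finitely many images. It is small at those $x$ which the likelihood ratio test based on the image detects.

\begin{Theorem}[Overlap bound]\label{overlap}
Let $g$ be as in Definition \ref{defg}, in setting (S) or (P). There is $c>0$, depending only on $B$ and the levels, such that for every probability measure $\pi$ on $I^\Lambda$,
\[
\iint w(x)\,w(y)\exp\Big(\frac{c^2}\Gamma\langle x,y\rangle_\Lambda\Big)\,\pi(\rmd x)\,\pi(\rmd y)\le1 .
\]
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{overlap}]
Let $\sigma=w\pi$ and let $m$ be its mass. Then $m\le\int\E_xR\,\rmd\pi\le1$. By the Cauchy--Schwarz inequality,
\[
\int\sqrt{w(x)}\,P_x(\omega)\,\pi(\rmd x)\le\sqrt{P_\sigma(\omega)P_\pi(\omega)} .
\]
Multiplying by $\sqrt{R(\omega)}$ and summing over $\omega$ gives $m\le\sum_\omega\sqrt{P_\sigma(\omega)P_0(\omega)}$. Hence
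\begin{equation}\label{hell}
\sum_\omega\big(\sqrt{P_\sigma(\omega)}-\sqrt{P_0(\omega)}\big)^2\le1-m .
\end{equation}

Fix a sparse set $\Lambda'$ and $k\ge1$. Put
\[
c_A=\int M_A\,\rmd\sigma,\qquad a_k=\sum_{|A|=k}c_A^2,\qquad F=\sum_{|A|=k}c_AW_A,
\]
and suppose that $a_k>0$. By the Cauchy--Schwarz inequality, $w(x)\le\E_x[R\,S_F(Y)]\,\E_x[1/S_F(Y)]$. Together with \eqref{A2}, this gives
\[
w(x)\,\E_xF(Y)^2\le w(x)\,\E_xS_F(Y)\le e^{24k}\,\E_x[R\,S_F(Y)] .
\]
We integrate with respect to $\pi$, and use $RP_\pi\le P_0$ and Lemma \ref{null}. With $K_1=128e^{24}K^2$, we get
\begin{equation}\label{second}
\int\E_xF(Y)^2\,\sigma(\rmd x)\le e^{24k}\,\E_0S_F(Y)\le K_1^ka_k,\qquad\text{and also}\quad\E_0F(Y)^2\le K_1^ka_k .
\end{equation}

Let $\bar F(\omega)$ be the average of $F(Y)$ over $Z'$. By \eqref{mean}, $a_k=\sum_\omega\bar F(\omega)(P_\sigma(\omega)-P_0(\omega))$. From \eqref{hell}, \eqref{second} and Jensen's inequality,
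\[
a_k^2\le(1-m)\sum_\omega\bar F(\omega)^2\big(\sqrt{P_\sigma(\omega)}+\sqrt{P_0(\omega)}\big)^2\le4(1-m)K_1^ka_k .
\]
So $a_k\le4(1-m)K_1^k$, which is also true when $a_k=0$. Take $\tau=\min(\tau_1,1/(5K_1))$ and $\theta=\lambda\tau/2$. By Proposition \ref{kernel},
\begin{equation}\label{sparsebound}
\iint e^{\theta\langle x,y\rangle_{\Lambda'}}\,\rmd\sigma\,\rmd\sigma\le\iint\mathsf K_\tau\,\rmd\sigma\,\rmd\sigma=m^2+\sum_{k\ge1}\tau^ka_k\le m^2+1-m\le1 .
\end{equation}

It remains to cover $\Lambda$ by sparse sets. Let $J=\lceil2\Gamma\rceil\le3\Gamma$. Among the divisions of $\Lambda$ into $J$ possibly empty classes, choose one that minimizes the sum of $|r(i,j)|$ over pairs $i\neq j$ in the same class. Moving a single pixel cannot decrease this sum. So the sum over the other pixels $j$ in the class of $i$ is at most $\Gamma/J\le1/2$, and all the classes $\Lambda_1,\dots,\Lambda_J$ are sparse. By convexity,
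\[
e^{(\theta/J)\langle x,y\rangle_\Lambda}\le\frac1J\sum_{j=1}^Je^{\theta\langle x,y\rangle_{\Lambda_j}} .
\]
By \eqref{sparsebound} and Lemma \ref{order}(iii), the theorem holds with $c^2=\theta/3$.
\end{proof}

\subsection{A reverse data processing inequality}\label{secmain}

\begin{Theorem}[Excursion images against the whole field]\label{main}
Let $g$ be as in Definition \ref{defg}, in setting (S) or (P). Let $X$ be any $b$-resolved perturbation with $X(i)\in I$ for all $i\in\Lambda$. Let $c$ be the constant of Theorem \ref{overlap}, which depends only on $B$ and the levels. Then, for
\[
\tfrac12\le q<\infty\qquad\text{and}\qquad0\le\epsilon\le\frac c{b\sqrt{\Gamma(1+q)}},
\]
we have
\[
D_q\big(g+\epsilon X\,\|\,g\big)\le D_q\big(E(g+X)\,\|\,E(g)\big)\le D_q\big(g+X\,\|\,g\big),
\]
where the fields are observed on the whole of $T$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
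Only the first inequality needs proof. The case $q=1$ follows from the case $q<1$ by letting $q\uparrow1$, so we assume $q\ne1$.

For $x\in H$, let $e_x$ be the Cameron--Martin density of $g+x$ with respect to $g$. Below, $\E$ and $\|\cdot\|_s$ refer to the law of $g$. We have $\E[e_xe_y]=e^{\langle x,y\rangle_H}$, and the Ornstein--Uhlenbeck operator with correlation $\eta$ satisfies $\mathsf T_\eta e_x=e_{\eta x}$. Put
\[
\eta=(1+q)^{-1/2},\qquad s=\frac{2q}{1+q},\qquad\text{so that}\quad\eta^2=\frac{s-1}{q-1}.
\]
For $L\ge0$, the hypercontractive inequality of \citet{Nelson} and its reverse form, due to \citet{Borell}, read
\begin{equation}\label{hyper}
\|\mathsf T_\eta L\|_q\le\|L\|_s\quad\text{if }q>1,\qquad\qquad\|\mathsf T_\eta L\|_q\ge\|L\|_s\quad\text{if }q<1 .
\end{equation}

Let $\pi$ be the law of $X$, and define $w$ by \eqref{weight} from the pixel values. Put $\beta=\epsilon/\eta$ and
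\[
L=\int e_{\beta x}\,\rmd\pi,\qquad L_w=\int w(x)\,e_{\beta x}\,\rmd\pi,\qquad V=\int w(x)^{1-q}e_{\beta x}\,\rmd\pi .
\]
Then $\mathsf T_\eta L$ is the density of $g+\epsilon X$ with respect to $g$. Since $\beta^2b^2\le c^2/\Gamma$, Definition \ref{defX} gives
\[
\frac{c^2}\Gamma\langle x,y\rangle_\Lambda\succeq\beta^2\langle x,y\rangle_H .
\]
Both kernels are bounded on the set of values of $X$. By Lemma \ref{order}(iii) and Theorem \ref{overlap},
\begin{equation}\label{Lw}
\E L_w^2=\iint w(x)w(y)\,e^{\beta^2\langle x,y\rangle_H}\,\rmd\pi\,\rmd\pi\le1 .
\end{equation}
Write $\mathcal H_q=\int\E_xR^{1-q}\,\rmd\pi=\exp\big((q-1)D_q(P_\pi\|P_0)\big)$.

Suppose that $1/2\le q<1$. The map $t\mapsto t^{2-2q}$ is concave, so $w(x)^{1-q}\ge\E_xR^{1-q}$ and $\E V\ge\mathcal H_q$. By H\"older's inequality, $V\le L^qL_w^{1-q}$. A second application of it, with \eqref{Lw} and \eqref{hyper}, gives
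\[
\mathcal H_q\le\E V\le(\E L^s)^{(1+q)/2}(\E L_w^2)^{(1-q)/2}\le\|L\|_s^q\le\E(\mathsf T_\eta L)^q .
\]
As $q-1<0$, this is the claim.

Suppose that $q>1$ and, without loss of generality, that $\mathcal H_q<\infty$. The map $t\mapsto t^{2-2q}$ is now convex, so $\E V\le\mathcal H_q$. In particular $w>0$ almost surely. By H\"older's inequality, $L\le V^{1/q}L_w^{(q-1)/q}$, and then
\[
\E L^s\le(\E V)^{2/(1+q)}(\E L_w^2)^{(q-1)/(1+q)}\le\mathcal H_q^{2/(1+q)} .
\]
By \eqref{hyper}, $\E(\mathsf T_\eta L)^q\le\|L\|_s^q\le\mathcal H_q$, which is the claim.
\end{proof}

\begin{Remark}[Comparison with white noise]\label{white}\rm
The same proof applies with $H$ replaced by the Euclidean space $\R^\Lambda$. If $Z$ is a standard Gaussian vector in $\R^\Lambda$ and $X$ is any random element of $I^\Lambda$, independent of $g$ and $Z$, then
\[
D_q(Z+\epsilon X\,\|\,Z)\le D_q\big(E(g+X)\,\|\,E(g)\big)\qquad\text{for }q\ge\tfrac12,\quad 0\le\epsilon\le c/\sqrt{\Gamma(1+q)} .
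\]
This form needs no resolution assumption, and the covariance matrix of $g$ may be degenerate.
\end{Remark}

\subsection{Illustrations}\label{cases}

In this section $g$ is stationary on $T=\R^d$, with covariance $r(t)=O(\|t\|^{-\alpha})$ for some $\alpha>d$, and $\Lambda$ is a finite subset of $\delta\mathbb Z^d$. In both cases below, $\Gamma$ and $b$ do not depend on $\Lambda$.

\paragraph{Case 1: $X$ is an arbitrary perturbation of the pixels.}
Suppose that the spectral density of $g$ is positive. It is continuous, hence bounded below on $[-\pi/\delta,\pi/\delta]^d$. So the covariance matrix $C$ of the pixels satisfies $C\ge b^{-2}\,\mathrm{Id}$, for some $b$ independent of $\Lambda$. Every vector of $\R^\Lambda$ is the restriction of a unique element of $\mathcal X=\mathrm{span}\{r(\cdot-i):i\in\Lambda\}$, and on this space $\langle x,y\rangle_H=\langle x,C^{-1}y\rangle_\Lambda$. Thus $\mathcal X$ is $b$-resolved. Theorem \ref{main} then compares the grey-level image with its two thresholded versions for \emph{every} law of $X$ on $[-B,B]^\Lambda$.

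\paragraph{Case 2: $X$ is a field of point sources.}
Let $\psi\in H$ be a non-negative profile, with $\psi\ge\psi_0>0$ on the cell $[-\delta/2,\delta/2]^d$. Suppose that $\rho(t)=\langle\psi,\psi(\cdot-t)\rangle_H$ is $O(\|t\|^{-\alpha})$. Let $\mathcal X$ be the set of finite sums
\[
x=\sum_ma_m\,\psi(\cdot-t_m),\qquad a_m\ge0,
\]
where the $t_m$ lie anywhere in the cells centered at the pixels. The total intensity in the cell of $i$ is at most $x_i/\psi_0$. With $\bar\rho(k)=\sup\{|\rho(t)|:\|t-k\|_\infty\le\delta\}$, we get the pointwise bound
\[
\langle x,y\rangle_H\le\psi_0^{-2}\sum_{i,j\in\Lambda}\bar\rho(i-j)\,x_iy_j .
\]
The symmetric matrix $(\bar\rho(i-j))$ has norm at most $\sum_{k\in\delta\mathbb Z^d}\bar\rho(k)<\infty$. So $\mathcal X$ is $b$-resolved with $b^2=\psi_0^{-2}\sum_k\bar\rho(k)$. Theorem \ref{main} applies with a single level, whatever the joint law of the number, positions and intensities of the sources, provided that $X\le B$ on the pixels.

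\medskip

The Bargmann--Fock covariance $r(t)=e^{-\kappa^2\|t\|^2}$ falls under both cases for every mesh $\delta$, with $\psi=\rho=r$ in Case 2.

\section{Inference for the perturbation}\label{inference}

\subsection{Transfer of detection thresholds}

The risk of a possibly randomized test is the sum of its two error probabilities. Let $\mathcal R_{\rm field}(X)$ be the least risk for testing $g$ against $g+X$, and $\mathcal R_{\rm exc}(X)$ the least risk when only the excursion image is observed. For a set $\mathcal S$ of deterministic perturbations, let $\mathcal R_{\rm field}(\mathcal S)$ and $\mathcal R_{\rm exc}(\mathcal S)$ be the corresponding minimax risks, in which the error of the second kind is maximized over $x\in\mathcal S$.

\begin{Corollary}\label{tests}
Under the assumptions of Theorem \ref{main}, let $\epsilon_0=c/(b\sqrt{2\Gamma})$ and $\Theta(t)=\sqrt{t(2-t)}$.
\begin{itemize}
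\item[(i)] $\mathcal R_{\rm field}(X)\le\mathcal R_{\rm exc}(X)\le\Theta\big(\mathcal R_{\rm field}(\epsilon_0X)\big)$.
\item[(ii)] For every non-empty $b$-resolved set $\mathcal S$ with pixel values in $I$,
\[
\mathcal R_{\rm field}(\mathcal S)\le\mathcal R_{\rm exc}(\mathcal S)\le\Theta\big(\mathcal R_{\rm field}(\epsilon_0\mathcal S)\big).
\]
\item[(iii)] Consider a sequence of models $(g_N,\Lambda_N,X_N)$ with the same $\Gamma$, $b$, $B$ and levels. If $E(g_N+X_N)$ is contiguous to $E(g_N)$, then $g_N+\epsilon_0X_N$ is contiguous to $g_N$.
\end{itemize}
\end{Corollary}

\begin{proof}[Proof of Corollary \ref{tests}]
The lower bounds hold because the image is a function of the field. For two laws, the least risk $\mathcal R=\int\rmd P\wedge\rmd Q$ and the affinity $\mathcal A=\int\sqrt{\rmd P\,\rmd Q}$ satisfy $\mathcal R\le\mathcal A\le\Theta(\mathcal R)$, by the Cauchy--Schwarz inequality. So (i) follows from Theorem \ref{main} with $q=1/2$.

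Tests based on the image form a finite-dimensional cube. By the minimax theorem, $\mathcal R_{\rm exc}(\mathcal S)$ is the supremum of $\mathcal R_{\rm exc}(X)$ over the $X$ with finitely many values in $\mathcal S$. For each of them, $\mathcal R_{\rm field}(\epsilon_0X)\le\mathcal R_{\rm field}(\epsilon_0\mathcal S)\le1$. Since $\Theta$ increases on $[0,1]$, (ii) follows.

For (iii), put $\mathcal H_{q,N}=\int(\rmd P_N)^q(\rmd Q_N)^{1-q}$. It is classical that $P_N$ is contiguous to $Q_N$ if and only if
\[
\lim_{q\uparrow1}\ \liminf_{N\to\infty}\mathcal H_{q,N}=1 .
\]
Indeed, contiguity makes $\rmd P_N/\rmd Q_N$ tight under $P_N$, which gives the limit. Conversely, $\mathcal H_{q,N}\le Q_N(A)^{1-q}+(1-P_N(A))^q$ for every event $A$. We conclude by applying Theorem \ref{main} with $\epsilon=\epsilon_0$ and all $q\in[1/2,1)$.
\end{proof}

Thus, whenever the field allows consistent detection of $\epsilon_0X$, the excursion image allows consistent detection of $X$. Since $\Theta(t)<1$ for $t<1$, the same holds for detection with risk bounded away from $1$. By Remark \ref{white}, detection guarantees for bounded signals in white noise, such as those of \citet{ACHZ} and \citet{ABDL} for faint paths and other combinatorial patterns, carry over in the same way to excursion images of correlated fields.

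\subsection{Discussion on the assumptions}

A single excursion set is unchanged when the field is dilated about the level. This makes the second level in setting (S) indispensable.

\begin{Proposition}\label{necessary}
Consider Case 1 of Section \ref{cases}.
\begin{itemize}
\item[(i)] Suppose that only one level $u$ is recorded. Fix $B>0$, and let the number $n$ of pixels tend to infinity. There are perturbations $X_n$, with $|X_n|\le B$ on the pixels, such that for every fixed $\epsilon>0$,
\[
d_{TV}\big(E(g+X_n),E(g)\big)\to0\qquad\text{and}\qquad d_{TV}(g+\epsilon X_n,g)\to1 .
\]
\item[(ii)] In either setting, Theorem \ref{main} fails if $c$ is required not to depend on $B$.
\end{itemize}
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{necessary}]
For (i), let $g'$ be an independent copy of $g$, let $s=n^{-1/8}$, and define on the pixels
\[
X'=sg'-\big(\sqrt{1+s^2}-1\big)u .
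\]
Then $g+X'-u$ has the law of $\sqrt{1+s^2}\,(g-u)$, so $E(g+X')$ and $E(g)$ have the same law. On the other hand, the statistic $n^{-1}\sum_if(i)^2$ has mean $1$ for $f=g$ and mean at least $1+\epsilon^2n^{-1/4}$ for $f=g+\epsilon X'$. In both cases its variance is $O(1/n)$, so Chebyshev's inequality gives a consistent test. By a union bound, $\max_i|X'_i|\le B$ with probability tending to $1$. We take $X_n=X'$ on this event and $X_n=0$ otherwise.

For (ii), let $X$ equal $B$ at one pixel $i$ and $0$ at the others. The images $E(g+X)$ and $E(g)$ coincide when $g(i)\ge u_\ell$, so $\mathcal R_{\rm exc}(X)\ge\Psi(u_\ell)$. But $\mathcal R_{\rm field}(\epsilon X)\to0$ as $B\to\infty$, for every fixed $\epsilon>0$. This would contradict Corollary \ref{tests}(i).
\end{proof}

Some resolution assumption is needed as well, since a non-zero element of $H$ that vanishes on the pixels changes the law of the field and leaves the image unchanged. We do not know whether absolute summability of the covariance can be weakened.

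\appendix

\section{Uniform cumulant bounds for thresholded Gaussian fields}\label{app}

The following lemma is a standard application of the forest formula of \citet{BK} and \citet{AR}. We keep the notation of Section \ref{wick}.

\begin{Lemma}\label{cumulants}
There is an absolute constant $K\ge1$ such that \eqref{cum} holds for every sparse set and all levels.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{cumulants}]
Let $(\zeta_1,\dots,\zeta_k)$, $k\ge2$, be a centered Gaussian vector with a possibly degenerate covariance matrix $C$. Let $F_1,\dots,F_k$ be smooth functions, bounded together with their derivatives. The forest formula states that the joint cumulant of the $F_j(\zeta_j)$ equals
\[
\sum_{\mathcal T}\ \prod_{\{j,l\}\in\mathcal T}C_{jl}\int_{[0,1]^{\mathcal T}}\E\prod_{j=1}^kF_j^{(d_j)}(\zeta_j^{t})\,\rmd t .
\]
The sum runs over the trees $\mathcal T$ on $\{1,\dots,k\}$, and $d_j$ is the degree of $j$. The centered Gaussian vector $\zeta^t$ has the same variances as $\zeta$. For $j\ne l$, its covariance is $C_{jl}$ times the least $t_e$ on the path from $j$ to $l$.

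For $\alpha_j=(i_j,a_j)$ we take $\zeta_j=h_{i_j}$ and $F_j=\Phi_{a_j}(\cdot+x_{i_j})$, where $\Phi_a(s)=\Psi(\sqrt2(u_a-s))$. Let $H_n$ be the $n$th Hermite polynomial and $Z_0$ a standard Gaussian variable. Then
\[
|\Phi_a^{(n)}(s)|=2^{n/2}\,\big|\E\big[H_n(Z_0)\,\mathbf 1\{s+Z_0/\sqrt2\ge u_a\}\big]\big|\le2^{n/2}\sqrt{n!}\,.
\]
This settles $k=1$. It also shows that, for $n\ge1$ and every $v\in\R$, the function $x\mapsto\Phi_a^{(n)}(v+x_i)$ has norm at most $K_0^n(n-1)!$, with $K_0$ an absolute constant. The norm is submultiplicative and $\sum_jd_j=2k-2$, so
\[
\|\kappa_\cdot(\alpha_1,\dots,\alpha_k)\|\le K_0^{2k-2}\sum_{\mathcal T}\prod_{j=1}^k(d_j-1)!\prod_{\{j,l\}\in\mathcal T}|\mathrm{Cov}(h_{i_j},h_{i_l})| .
\]
We sum over $\alpha_2,\dots,\alpha_k$, starting from the leaves of the tree rooted at $1$. Each edge contributes at most $\ell\le2$. By Cayley's formula there are $(k-2)!/\prod_j(d_j-1)!$ trees with given degrees, and there are at most $4^k$ degree sequences. The total is at most $2^{k-1}K_0^{2k-2}4^k(k-2)!$, which proves the lemma.
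\end{proof}

\end{document}
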